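\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\e}{\epsilon}
\newcommand{\sH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\arbe}{\textsc{arbe}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distribution-Free Active Estimation of the Best Region-Based Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the error of the best tree partition of $\mathbb R^D$ into
$\kappa$ regions, each with its own predictor, can be estimated from
$\kappa^{o(1)}$ actively requested labels, although learning such a
predictor takes $\Omega(\kappa)$. The result holds in every fixed
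dimension, for every distribution and every bounded loss, with no slack in
the number of regions and no restriction on the depth of the tree. Such a
guarantee was previously known only on the line. We also prove that, unlike
on the line, the number of labels must grow with $\kappa$ as soon as
$D\ge2$.
\end{abstract}

\section{Introduction}

When unlabeled data is plentiful and labels are expensive, choosing a model
is itself a costly decision. A richer model may predict much better, but
the usual way to find out is to pay for the labels needed to train it.

This difficulty is central to region-based active learning.
\citet{cortes20} partition the input space with an axis-aligned tree and
learn a hypothesis from a set $\sH$ in each of at most $\kappa$ regions.
Their algorithm certifies the gain of each split that it makes, but cannot
tell how much could have been gained. Their guarantee that splits occur
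assumes a known gain per split, and they leave its estimation open. We
study the global form of that question. What is the smallest error
$R^*_\kappa$ achievable with $\kappa$ regions? Can it be measured with far
fewer labels than are needed to achieve it? Can this be done with no
assumption on the data?

Questions of this kind go back to \citet{kr00}, whose testers for decision
trees in constant dimension assume the uniform distribution and reject only
functions far from much larger trees. On the line, \citet{bbby12} tested
unions of intervals under any distribution with a number of labels
independent of the number of intervals, and \citet{bh18} extended this to
estimating the best error. The latter is the closest result to ours.
\citet{bbg20} obtained similar results for Lipschitz functions. These
estimators cut the domain into small pieces in advance and solve a few of
them. For trees in the plane no such cutting is safe, since the best regions
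may be thin rows or thin columns.

Another line of work concerns trees on the Boolean cube. Under the uniform
distribution, polylogarithmically many labels suffice to estimate the error
of top-down heuristics \citep{bglt20}, or to test tolerantly with a
quasi-polynomial slack in size \citep{blt22}. The known testers without
slack use at least linearly many queries \citep{bhz21}. The recent results
of \citet{moakhar26} and \citet{black26} concern learning the tree itself.

In summary, we give an algorithm, \arbe\ (Active Region-Based Estimation),
which for fixed $D$, $\sH$ and accuracy estimates $R^*_\kappa$ under
\emph{any} distribution from
\[
 \exp\big(O\big((\log\kappa)^{6/7}(\log\log\kappa)^3\big)\big)
 =\kappa^{o(1)}
\]
labels, requested in one batch from $O(\kappa\log\kappa)$ unlabeled points
(Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). With constant leaves,
this is a distribution-free tolerant tester for decision trees of size
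$\kappa$. Conversely, $\Omega(\log\kappa/\log\log\kappa)$ labels are
necessary in the plane (Proposition~\ref{prop:lower}).

We borrow several tools: the simulation of local algorithms by sampling
\citep{pr07}, martingale penalties for decisions that use unavailable
information \citep{rogers02,bss10}, heavy paths \citep{st83}, and
area-convex optimization \citep{sherman17,jst19}. Evaluating a dynamic
program with fewer levels of nested sampling than its horizon is also the
aim of \citet{gc18}, for optimal stopping. Our main new ingredient is a
relaxation of the tree problem, with $\Theta(\log\kappa)$ levels, which is
enforced by penalties that are known without labels and have total weight
only $O((\log\kappa)^{6/7})$ per point.

Section~\ref{sec:scenario} fixes the setting. Section~\ref{sec:alg}
describes \arbe, and Section~\ref{sec:theory} gives its guarantees. All
proofs are in the appendices.

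\section{Learning scenario}\label{sec:scenario}

Examples $(x,y)$ are drawn from an unknown distribution on
$\mathbb R^D\times\{-1,+1\}$, and the loss $\ell$ takes values in $[0,1]$.
A \emph{tree} partitions $\mathbb R^D$ by recursive tests $x_j\le\theta$ or
$x_j<\theta$. We write $R^*_\kappa$ for the infimum of the expected loss
over trees with at most $\kappa$ leaves and a hypothesis of $\sH$ in each
leaf. The learner receives a pool $P$ of $N\ge\kappa$ unlabeled points and
may request any of their labels. We write $R^*_\kappa(P)$ for the same
infimum with the average loss on $P$.

Until Corollary~\ref{cor:main}, the pool is fixed and has no ties in any
coordinate. Let $n=\max\{2,\lceil\log_2N\rceil\}$. For geometric purposes we
replace coordinates by their ranks in $\{0,\dots,2^n-1\}$. A \emph{box} is a
product of open subintervals of $(-\frac12,2^n-\frac12)$ with half-integer
endpoints. The $2^k$ equal parts of this interval are the \emph{dyadic
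intervals of level $k$}, and a \emph{dyadic box} is a product of dyadic
intervals of arbitrary levels. We take $1/\e\ge2$ to be an integer.
Constants in $O(\cdot)$ depend only on $D$, and $\poly$ stands for
$(n/\e)^{O(1)}$.

An \emph{item} is a nonempty set $I\subseteq P$. Its \emph{gain} is
$G(I)=\sup_{h\in\sH}\sum_{x\in I}(1-\ell(h(x),y_x))$. A family of items is
\emph{separable} if some tree has each of them inside a leaf of its own.
Leaves containing no item can be pruned, so the largest total gain of a
separable family of at most $\kappa$ items is
$G_\kappa=N(1-R^*_\kappa(P))$. Given a charge $\lambda\ge0$, the
\emph{value} of an item is $v(I)=G(I)-\lambda$.

\section{Algorithm}\label{sec:alg}

The natural dynamic program for $G_\kappa$ has depth at least
$\log_2\kappa$, so nested sampling saves nothing. Instead, \arbe\ lets each
point choose its own root-to-leaf path, and penalizes disagreement between
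points that should share a node. The resulting concave program is solved by
message passing in a graph of degree $\poly$. The number of rounds is
governed by the total penalty weight along a path, which must therefore be
much smaller than $n$. Algorithm~\ref{alg} gives the pseudocode. Its
parameters are
\[
 \eta=\frac\e{n^2},\quad \Gamma=\frac{(n+1)^D}\eta,\quad
 M=2\Big\lceil\frac N{\e\kappa}\Big\rceil,\quad
 g=\lceil n^{1/7}\rceil,\quad t_0=2\lceil\log_2(1/\e)\rceil+1,
\]
and $L$, the least multiple of $g$ exceeding $2n+2+3g$.

\begin{algorithm}[t]
\caption{\arbe$(P,\sH,\kappa,\e)$}\label{alg}
\begin{algorithmic}
\STATE \textbf{if} $\kappa<4/\e^2$ \textbf{then} request all labels and
return $R^*_\kappa(P)$
\FOR{each live cell $c$ of a starting partition and each
$\lambda\in\{0,\e,2\e,\dots,1\}\cdot N/\kappa$}
\STATE build the graph of the objective \eqref{eq:F} for $(c,\lambda)$
\hfill \texttt{\# unlabeled phase}
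\STATE $\widehat F(c,\lambda)\gets$ an estimate of $F(\bar d)$ within
$\e|S(c)|$ \hfill \texttt{\# query phase}
\ENDFOR
\STATE $\widehat G\gets\max_{\text{starting partitions }\Pi}\ \min_\lambda
\big[\lambda\kappa+\sum_{\text{live }c\in\Pi}\widehat F(c,\lambda)\big]$
\STATE \textbf{return} $1-\widehat G/N$
\end{algorithmic}
\end{algorithm}

\subsection{Unlabeled phase}

\paragraph{Cells.}
A deep tree peels many thin layers off a box, so we need subproblems more
general than boxes. A \emph{face} is one of the $2D$ functions
$f(x)=\pm x_j$. A \emph{cell} $c$ consists of a set $S=S(c)\subseteq P$ and
a \emph{slab} $S_f\subseteq S$ for each face. A family of items is
\emph{feasible} for $c$ if it can be divided into a sequence of separable
groups, each with a face $f$ such that the group lies in $S_f$ and
$f(x)>f(x')$ for all points $x$ of the group and $x'$ of later groups.
Feasible families are separable. The converse holds for families inside a
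\emph{box cell}, that is, a cell with $S_f=S$ for some $f$.

For a partition $\cA$ of $P$, let $V_\cA(c)\in[0,|S|]$ be the largest total
value of a feasible family in which each item lies inside one part of
$\cA$. We omit $\cA$ when $\cA=\{P\}$, and write $\vee$ for common
refinement. Let $c|X$ be $c$ with all its sets intersected with $X$.
Deleting a point preserves feasibility and costs at most one, so
\begin{equation}\label{eq:lip}
 V_\cA(c|X)\le V_\cA(c)\le V_\cA(c|X)+|S\setminus X|.
\end{equation}

For each dyadic box $Q$ and each coordinate, divide $P\cap Q$ into at most
$\Gamma$ consecutive blocks of at most $\lceil|P\cap Q|/\Gamma\rceil$
points. A \emph{canonical set} is obtained by choosing $Q$ and intersecting
$D$ runs of consecutive blocks, one for each coordinate. A cell is
\emph{live} if its nonempty slabs are canonical, have union
$S\ne\emptyset$, and form a connected graph when $f,f'$ are joined for
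$|S_f\cap S_{f'}|\ge\eta|S|$. A cell is \emph{dead} if $|S|=1$ and all its
slabs are empty.

A \emph{move} from $c$ is a set of live or dead cells, its children, whose
point sets partition $S(c)$. We require that at most $6D$ children are
live, that each live child has at least $\eta|S(c)|$ points, and that any
union of feasible families of the children is feasible for $c$. Hence
\begin{equation}\label{eq:super}
 \sum_{\text{children }c'}V_\cA(c')\le V_\cA(c).
\end{equation}
A \emph{starting partition} is a set of cells, each with at most $\e N$
points, obtained from a box cell on $P$ by $t_0$ rounds of moves.

\paragraph{Promises.}
A \emph{promise} is a pair $(\cA,\beta)$ with a \emph{budget}
$\beta\in\{0,L^{-2},2L^{-2},\dots,1\}$. Informally, it asserts that all but
a fraction $\beta$ of the current points will end in cells that respect
$\cA$. It may be dropped at a cell $c$ when $\beta$ is at least the
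\emph{price}
\[
 p(c,\cA)=\max_{\text{labelings of }P}\ \max_{\cA'}\
 \frac{V_{\cA'}(c)-V_{\cA'\vee\cA}(c)}{|S(c)|}\in[0,1].
\]
There are two kinds of promise. A \emph{coordinate promise} $(j,\sigma)$
partitions $P$ by the dyadic intervals of level $\sigma$ in coordinate $j$.
For the second kind, let $0\le k\le n$. A \emph{$k$-layering} of $c$ is a
sequence of at most $4^g$ disjoint subsets of $S(c)$, each of size at most
$2^k/4^g$, such that $f(x)>f(x')$ whenever $x\in S_f$ lies in an earlier
layer than $x'$. Fix one that covers as many points as possible. The
\emph{layer promise} $(c,k)$ partitions $P$ into these layers and
singletons.

A \emph{state} consists of a time, a cell $c$, and a list of at most $D+3$
promises $(\cA_j,\beta_j)$. For a sublist $J$, write $V_J$ for $V_\cA$ with
$\cA=\bigvee_{j\in J}\cA_j$. A \emph{header} $\zeta$ is a state together
with a sublist $K$ of one of two forms, which determines some
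\emph{template cells}.
\begin{itemize}
\item In a \emph{grid header}, $K$ consists of coordinate promises,
possibly none. The template cells are box cells on the sets into which
their grid divides $S(c)$.
\item In a \emph{layer header}, $K$ is a single layer promise $(c,k)$. The
template cells are the cells $c|A$ for the layers $A$.
\end{itemize}
For each sublist $J$, fix a family attaining $V_{J\cup K}$ in each template
cell. Set $u_J(x)=v(I)/|I|\in[0,1]$ if $x$ lies in one of their items $I$,
and $u_J(x)=0$ otherwise. With $u_J(X)=\sum_{x\in X}u_J(x)$, the
\emph{mismatch} of a cell $c'$ with $S(c')\subseteq S(c)$ is
\[
 s_\zeta(c')=\max_{\text{labelings of }P}\ \max_J\
 \frac{|V_{J\cup K}(c')-u_J(S(c'))|}{|S(c')|}\in[0,1].
\]
Prices and mismatches do not depend on the actual labels.

\paragraph{Paths.}
Fix $\lambda$ and a live cell $c_0$. A \emph{path} of $x\in S(c_0)$ starts
at time $0$ in $c_0$ with no promises. It consists of $L/g$ \emph{windows},
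each of the following form.
\begin{enumerate}
\item Add promises, with any budgets, and choose $K$ to form a header. New
layer promises must refer to the current cell.
\item Make $g$ \emph{steps}. A step chooses a move from the current cell
$c$ and new budgets for every child, zero for dead children. For each
promise, the mean of the new budgets over the points of $S(c)$ must not
exceed the current budget. Time advances by one, and the path continues in
the child containing $x$.
\item Drop some promises, each with a budget at least its price.
\end{enumerate}
No promise may remain at the end. If the last cell is $c$, the
\emph{reward} of the path is $V(c)/|S(c)|$ when $|S(c)|\le M$, and zero
otherwise. Only rewards depend on the labels.

A path has the following \emph{features}: each of its headers; each header
together with the state after the last step of its window; and each header
together with a state in its window and the step taken there. The
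\emph{support} $B_i$ of a feature $i$ is the point set of that state, or of
the header itself for the first kind. Each $x\in B_i$ has a \emph{weight}
$w_i(x)$, equal to $1$ for the first two kinds. For a step from $c$ that
sends $x$ to the child $c_x$ with budgets $\beta_{j,x}$, let
\begin{equation}\label{eq:weight}
 a(x)=s_\zeta(c)+s_\zeta(c_x)+\sum_{j\in K}(\beta_j+\beta_{j,x})
 +\sum_{j}|\beta_{j,x}-\beta_j|,
\end{equation}
and let $w_i(x)$ be $a(x)$ plus the mean of $a$ over $S(c)$.

\paragraph{Objective.}
For every $m$, there is a multigraph on $m$ vertices, with degrees bounded
by an absolute constant, in which every set of $k\le m/2$ vertices has at
least $k$ outgoing edges \citep{hlw06}. For each feature $i$ occurring on
some path, place such a graph on $\lfloor Lw_i(x)\rfloor+1$ copies of each
$x\in B_i$. Identify the copies of each point and delete loops, to obtain
an edge multiset $E_i$ on $B_i$.

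Let $d=(d_x)$ assign to each $x\in S(c_0)$ a distribution over its paths.
Let $d_x(i)$ be the probability of feature $i$, and $r(d)$ the sum of the
expected rewards. The objective is
\begin{equation}\label{eq:F}
 F(d)=r(d)-\frac1L\sum_i\sum_{xx'\in E_i}|d_x(i)-d_{x'}(i)|,
\end{equation}
and its \emph{graph} is the union of the $E_i$.

\begin{lemma}\label{lem:sparse}
There is $\Delta=\poly$, with $\Delta\ge n/\e$, such that every point lies
in at most $\Delta$ live cells and has degree at most $\Delta$ in the graph
of each objective.
\end{lemma}

\subsection{Query phase}

A choice $\omega$ of one path for each $x\in S(c_0)$ is \emph{consistent}
if any feature on one of these paths lies on the paths of all the points of
its support. Its \emph{weight} is
$W(\omega)=\sum_x\sum_{i\in\omega_x}w_i(x)$. Let
$T=\lceil\e^{-1}n^{6/7}\log\Delta\rceil$. The next lemma is proved in
Appendix~\ref{app:solver}.

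\begin{lemma}\label{lem:solver}
A deterministic procedure returns $\bar d$ such that, for every consistent
$\omega$,
\[
 F(\bar d)\ge r(\omega)
 -O\Big(\frac{(W(\omega)+|S(c_0)|)\log\Delta}T\Big)-\e|S(c_0)|.
\]
Each $\bar d_x$ depends on the labels only through the rewards of points
within graph distance $O(T\log\Delta)$ of $x$.
\end{lemma}

Sharing each edge between its endpoints writes $F(\bar d)$ as a sum of one
term in $[-\Delta,1]$ for each point. \arbe\ samples points uniformly from
$S(c_0)$ and computes their terms, requesting only the labels on which these
can depend.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Label complexity of \arbe}

Two lemmas carry the analysis. The first shows that the penalties remove
any advantage from inconsistency. The second shows that they are
nevertheless light along a nearly optimal tree.

\begin{lemma}\label{lem:sound}
For all $c_0$, $\lambda$ and $d$, we have $F(d)\le V(c_0)$.
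\end{lemma}

\begin{lemma}\label{lem:complete}
Let $\kappa\ge4/\e^2$. There is a starting partition whose live cells admit,
for every $\lambda\in[0,N/\kappa]$, consistent choices of paths with total
reward at least $G_\kappa-\lambda\kappa-O(\e N)$ and total weight
$O(n^{6/7}N)$.
\end{lemma}

\begin{theorem}\label{thm:main}
For every $\sH$, every loss with values in $[0,1]$, every pool without ties
and every labeling, \arbe\ returns $R^*_\kappa(P)\pm O(\e)$ with probability
at least $9/10$. It requests, non-adaptively, at most
\[
 \frac N\kappa\exp\Big(O\big(\e^{-1}n^{6/7}\log^3(n/\e)\big)\Big)
\]
labels.
\end{theorem}

Since the theorem makes no assumption on the pool, passing to the
distribution only requires uniform convergence. We state the result for
finite $\sH$, the setting of \citet{cortes20}.

\begin{corollary}\label{cor:main}
Let $\sH$ be finite. For every distribution, $R^*_\kappa$ can be estimated
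within $\e$, with probability at least $2/3$, from
$N=O(\kappa\e^{-2}\log(\kappa|\sH|/\e))$ unlabeled points and the number of
labels in Theorem~\ref{thm:main}. For fixed $D$, $\e$ and $\sH$, this number
is $\exp(O((\log\kappa)^{6/7}(\log\log\kappa)^3))$.
\end{corollary}

The median of $O(\log(1/\delta))$ runs has confidence $1-\delta$. Since
$O(\e^{-2}\log(2|\sH|))$ labels suffice for $R^*_1$, the same bound applies
to the benefit of partitioning, $R^*_1-R^*_\kappa$.

\subsection{A lower bound}

The independence of $\kappa$ obtained by \citet{bh18} is special to the
line.

\begin{proposition}\label{prop:lower}
Let $D\ge2$, let $\sH$ consist of the two constant classifiers, and let
$\ell$ be the zero-one loss. Estimating $R^*_\kappa$ within $1/8$, with
probability $2/3$ under every distribution, requires
$\Omega(\log\kappa/\log\log\kappa)$ labels. This holds even with adaptive
requests and a known marginal.
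\end{proposition}

\section{Conclusion}

In fixed dimension, the value of the best $\kappa$-region predictor can be
measured with $\kappa^{o(1)}$ labels under any distribution. The result is
asymptotic and concerns labels only; we make no claim about running time or
small $\kappa$. Whether polylogarithmically many labels suffice remains
open.

\begin{thebibliography}{99}\small
\bibitem[Backurs et~al.(2020)]{bbg20} A.~Backurs, A.~Blum, and N.~Gupta.
Active local learning. \emph{COLT}, 2020.
\bibitem[Balcan et~al.(2012)]{bbby12} M.-F. Balcan, E.~Blais, A.~Blum, and
L.~Yang. Active property testing. \emph{FOCS}, 2012.
\bibitem[Black et~al.(2026)]{black26} H.~Black, A.~Mazumdar, B.~Saha, and
G.~So. Query complexity of learning axis-aligned partitions.
arXiv:2610.35495, 2026.
\bibitem[Blanc et~al.(2020)]{bglt20} G.~Blanc, N.~Gupta, J.~Lange, and
L.-Y. Tan. Estimating decision tree learnability with polylogarithmic
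sample complexity. \emph{NeurIPS}, 2020.
\bibitem[Blanc et~al.(2022)]{blt22} G.~Blanc, J.~Lange, and L.-Y. Tan.
Reconstructing decision trees. \emph{ICALP}, 2022.
\bibitem[Blum and Hu(2018)]{bh18} A.~Blum and L.~Hu. Active tolerant
testing. \emph{COLT}, 2018.
\bibitem[Brown et~al.(2010)]{bss10} D.~Brown, J.~Smith, and P.~Sun.
Information relaxations and duality in stochastic dynamic programs.
\emph{Operations Research}, 58(4), 2010.
\bibitem[Bshouty and Haddad-Zaknoon(2021)]{bhz21} N.~Bshouty and
C.~Haddad-Zaknoon. On learning and testing decision tree.
arXiv:2108.04587, 2021.
\bibitem[Cortes et~al.(2020)]{cortes20} C.~Cortes, G.~DeSalvo, C.~Gentile,
M.~Mohri, and N.~Zhang. Adaptive region-based active learning.
\emph{ICML}, 2020.
\bibitem[Goldberg and Chen(2018)]{gc18} D.~Goldberg and Y.~Chen. Polynomial
time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227,
2018.
\bibitem[Hoory et~al.(2006)]{hlw06} S.~Hoory, N.~Linial, and A.~Wigderson.
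Expander graphs and their applications. \emph{Bull. AMS}, 43(4), 2006.
\bibitem[Jambulapati et~al.(2019)]{jst19} A.~Jambulapati, A.~Sidford, and
K.~Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for
optimal transport. \emph{NeurIPS}, 2019.
\bibitem[Kearns and Ron(2000)]{kr00} M.~Kearns and D.~Ron. Testing problems
with sublearning sample complexity. \emph{JCSS}, 61(3), 2000.
\bibitem[Parnas and Ron(2007)]{pr07} M.~Parnas and D.~Ron. Approximating
the minimum vertex cover in sublinear time and a connection to distributed
algorithms. \emph{Theoret. Comput. Sci.}, 381, 2007.
\bibitem[Rogers(2002)]{rogers02} L.~C.~G. Rogers. Monte Carlo valuation of
American options. \emph{Math. Finance}, 12(3), 2002.
\bibitem[Sherman(2017)]{sherman17} J.~Sherman. Area-convexity,
$\ell_\infty$ regularization, and undirected multicommodity flow.
\emph{STOC}, 2017.
\bibitem[Sleator and Tarjan(1983)]{st83} D.~Sleator and R.~Tarjan. A data
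structure for dynamic trees. \emph{JCSS}, 26(3), 1983.
\bibitem[Soltani Moakhar et~al.(2026)]{moakhar26} A.~Soltani Moakhar,
T.~Laoaron, F.~Ghahremani, K.~Banihashem, and M.~Hajiaghayi. Active
learning for decision trees with provable guarantees. arXiv:2601.20775,
2026.
\end{thebibliography}

\appendix

\section{Guarantees for the local solver}\label{app:solver}

The method is that of \citet{sherman17}, with the alternating minimization
analyzed by \citet{jst19}. We include a proof because we need a product of
simplices and a bound in terms of the weight of the comparator.

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
Let $S=S(c_0)$ and $\delta=\e|S|$. For $e=xx'\in E_i$, write $a_e=d_x(i)$
and $b_e=d_{x'}(i)$, and introduce $q_e\in[-1,1]$. Then
$F(d)=\min_q\Phi(d,q)$, where
$\Phi(d,q)=r(d)-L^{-1}\sum_eq_e(a_e-b_e)$. For $z=(d,q)$, let
$\mathbf g(z)=(-\nabla_d\Phi,\nabla_q\Phi)$, so that
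$\ip{\mathbf g(z)}{z-z'}=\Phi(d',q)-\Phi(d,q')$. Define
\[
 \psi(z)=\frac4L\sum_e\big[\chi(a_e,q_e)+\chi(b_e,q_e)\big],\qquad
 \chi(a,q)=aq^2+24a\log(\Delta a).
\]

\emph{Area convexity.} Take three points
$(a_k,q_k)\in[0,1]\times[-1,1]$ with mean $(\bar a,\bar q)$, and set
$\alpha_k=a_k-\bar a$ and $\gamma_k=q_k-\bar q$. Assume $\bar a>0$, the
other case being trivial. Then
\[
 \sum_ka_kq_k^2-3\bar a\bar q^2
 =\bar a\|\gamma\|^2+\sum_k\alpha_k\gamma_k(q_k+\bar q)
 \ge\bar a\|\gamma\|^2-2\|\alpha\|\|\gamma\|.
\]
On $(0,3\bar a]$, the second derivative of $a\log(\Delta a)$ is at least
$1/(3\bar a)$. Therefore
\[
 \sum_k\chi(a_k,q_k)-3\chi(\bar a,\bar q)
 \ge\frac{4\|\alpha\|^2}{\bar a}+\bar a\|\gamma\|^2-2\|\alpha\|\|\gamma\|
 \ge2\|\alpha\|\|\gamma\|.
\]
Also $|(a_1-a_2)(q_3-q_2)-(q_1-q_2)(a_3-a_2)|\le4\|\alpha\|\|\gamma\|$.
Summing over the endpoints of all edges gives, for all $z_1,z_2,z_3$,
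\begin{equation}\label{eq:area}
 \sum_k\psi(z_k)-3\psi\Big(\frac{z_1+z_2+z_3}3\Big)
 \ge2\ip{\mathbf g(z_1)-\mathbf g(z_2)}{z_3-z_2}.
\end{equation}

\emph{Outer iteration.} For $k=1,\dots,T$, let
$\Lambda_k=\psi+\sum_{j<k}\ip{\mathbf g(z_j)}{\cdot}$. Compute a
$\delta$-minimizer $z'_k$ of $\Lambda_k$, and then a $\delta$-minimizer
$z_k$ of $\Lambda_k+2\ip{\mathbf g(z'_k)}{\cdot}$. For any $z$,
\eqref{eq:area} gives
\[
 \Lambda_k(z'_k)+\Lambda_k(z_k)+\Lambda_k(z)
 \ge3\min\Lambda_k+2\ip{\mathbf g(z'_k)-\mathbf g(z_k)}{z-z_k}.
\]
Substituting $\Lambda_k(z'_k)\le\min\Lambda_k+\delta$ and
$\Lambda_k(z_k)\le\Lambda_k(z)+2\ip{\mathbf g(z'_k)}{z-z_k}+\delta$, we get
$\min\Lambda_{k+1}\ge\min\Lambda_k+\ip{\mathbf g(z_k)}{z_k}-\delta$. Let
$(\bar d,\bar q)$ be the mean of the $z_k$. Summing over $k$ and evaluating
$\Lambda_{T+1}$ at $(\omega,q)$ yields
\[
 \Phi(\omega,\bar q)-\Phi(\bar d,q)
 \le\frac{\psi(\omega,q)-\min\psi}T+\delta\qquad\text{for all }q.
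\]
Consistency gives $\Phi(\omega,\bar q)=r(\omega)$. A point $x$ has degree
$O(Lw_i(x)+1)$ in $E_i$, and a path has $O(L)$ features, so
$\psi(\omega,q)=O((W(\omega)+|S|)\log\Delta)$. Finally,
$a\log(\Delta a)\ge-1/\Delta$ and Lemma~\ref{lem:sparse} give
$\min\psi\ge-O(|S|)$. This proves the inequality.

\emph{Inner iteration.} Let $\Lambda$ be one of the functions to be
minimized, with minimizer $(d^\circ,q^\circ)$. Start from $q^0=0$. Let $d^k$
minimize $\Lambda(\cdot,q^{k-1})$, and let $q^k$ minimize
$\Lambda(d^k,\cdot)$. The first problem separates over points and the second
over edges, so information travels one edge per iteration.

Let $H(d)$ be the sum of the logarithmic terms of $\psi$. For each $q$, the
function $\Lambda(\cdot,q)-H$ is affine. Moreover $\Lambda-H/2$ is jointly
convex, because $aq^2+12a\log a$ is convex for $|q|\le1$. The slope of
$a\log a$ at zero is $-\infty$, so every $a_e$ or $b_e$ that is not
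identically zero is positive at $d^k$. We may thus define
\[
 D_k=H(d^\circ)-H(d^k)-\ip{\nabla H(d^k)}{d^\circ-d^k},\qquad
 \rho_k=\Lambda(d^\circ,q^k)-\min\Lambda.
\]
Optimality of $d^k$ gives
$D_k\le\Lambda(d^\circ,q^{k-1})-\Lambda(d^k,q^{k-1})\le\rho_{k-1}$. Let
$m_k=\Lambda(d^k,q^k)+\ip{\nabla_d\Lambda(d^k,q^k)}{d^\circ-d^k}$, so that
$\Lambda(d^\circ,q^k)=m_k+D_k$. Convexity of $\Lambda-H/2$ and optimality
of $q^k$ give $\min\Lambda\ge m_k+D_k/2$. Hence
$\rho_k\le D_k/2\le\rho_{k-1}/2$. Since
$\Lambda(d^{k+1},q^k)\le\min\Lambda+\rho_k$ and $\rho_0=O(T\Delta|S|)$, we
reach a $\delta$-minimizer after $O(\log\Delta)$ iterations.
\end{proof}

\section{Region-based decomposition}\label{app:decomp}

Assume $\kappa\ge4/\e^2$, so that $M\le\e N$. Take a tree attaining
$G_\kappa$ in which every leaf contains a pool point. Cut each leaf with
more than $M$ points into pieces with between $M/2$ and $M$ points. The
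resulting \emph{guide tree} has at most $(1+\e)\kappa$ leaves, of total gain
at least $G_\kappa$. We convert it into $O(n)$ rounds of moves.

\paragraph{Segments.}
At each internal node, call a child with the most points \emph{heavy} and
the other \emph{light}. A \emph{chain} starts at the root or at a light
child and follows heavy children to a leaf. Write its boxes as
$O_1\supset\dots\supset O_k$. Its \emph{pendants} are the light children
$N_i=O_i\cap\{f_i>\theta_i\}$ for $i<k$, where $f_i$ is a face, and the
leaf $N_k=O_k$, with $f_k$ arbitrary and $\theta_k=-\infty$. We also regard
every leaf as a chain of its own, with one pendant. Thus a chain starts at
every pendant.

A \emph{segment} is a nonempty range $[a,b]$ of pendants of one chain. Its
\emph{mass} is their number of points, and its \emph{outer box} is $O_a$.
For a face $f$, let $i$ be the last index in $[a,b]$ with $f_i=f$, and set
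\[
 P_f=P\cap O_a\cap\{f>\theta_i\},
\]
or $P_f=\emptyset$ if there is no such index. The \emph{$f$-range} of the
segment is $(\theta_i,\theta_{i'})$, where $i'$ is the last index before
$a$ with face $f$, and $\theta_{i'}=\infty$ if there is none. The following
facts are immediate.
\begin{itemize}
\item[(S1)] $P_f$ is covered by the pendants of the segment, and contains
all points of those with face $f$. On $P_f$, the value of $f$ is larger than
at any point of a pendant after $b$.
\item[(S2)] The values of $f$ on $P_f$ lie in the $f$-range. Disjoint
segments of a chain have disjoint $f$-ranges.
\item[(S3)] Passing to a subsegment can only shrink each $P_f$.
\end{itemize}

Choose a median pendant $m\in[a,b]$, so that the \emph{side children}
$[a,m-1]$ and $[m+1,b]$, when nonempty, have at most half the mass. The
\emph{middle child} is the full segment of the chain starting at $N_m$. The
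segment of a leaf's own chain, a \emph{leaf segment}, is its own only child.
Round $1$ produces the full segment of the root chain, and each later round
replaces all segments by their children.

In each later round, a point halves the mass of its segment, crosses a
light edge, or enters or stays in a leaf segment. Crossing a light edge
halves the number of points in the current chain. Hence all segments have
mass at most $\e N$ after round $t_0$, and all are leaf segments after round
$2n+2$.

\paragraph{Cells.}
Each live cell will be attached to a segment and satisfy
$S_f\subseteq P_f$. Cells that are dead or attached to leaf segments stay
unchanged. Any other cell $c$ has one \emph{raw child} for each child
segment. If $P'_f$ are the sets of that segment, the raw child has slabs
$S_f\cap P'_f$ for a side child, and $S_{f_m}\cap P'_f$ for the middle
child. In round $1$, the only raw child has slabs $P_f$. Point sets are the
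unions of the slabs. Each raw child is \emph{cleaned} as follows. Every slab
remains the intersection of $P$ with a box throughout.
\begin{enumerate}
\item For each nonempty slab, take the smallest dyadic box $Q$ containing
it, and round its sides inward to whole blocks of $Q$. The slab becomes
canonical or empty, and loses at most $2D|P\cap Q|/\Gamma$ points.
\item If the cell is now live or empty, stop. Otherwise, divide the faces
with nonempty slabs into two nonempty classes with no edge between them in
the overlap graph. The slabs of the first class form one cell. Those of the
second class form another, after removal of the sets $P'_f$ for $f$ in the
first class. Clean both cells recursively.
\end{enumerate}
Finally, discard the resulting cells with fewer than $\eta|S(c)|$ points,
and put each leftover point in a dead cell.

A point $x$ is \emph{intact} after a round if it lies in a live cell
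attached to its segment, and $x\in S_f$ whenever $x\in P_f$. It is
\emph{lost} if this fails after some round.

\begin{lemma}\label{lem:decomp}
(a) Each round performs a move from each cell. (b) For each segment and
face $f$, at most one attached cell has $S_f\ne\emptyset$. (c) At most
$O(\e N/n)$ points are lost.
\end{lemma}

\begin{proof}
(a) Take feasible families of the three raw children. List the groups of
the earlier side child, then the whole middle family as one group with face
$f_m$, then the groups of the later side child. By (S1), this is feasible
for $c$. In round $1$, separability suffices. Shrinking slabs creates no new
feasible family. In cleaning step 2, list the groups of the first cell
before those of the second. A group of the first cell with face $f$ lies in
$P'_f$, while the second cell lies in the outer box and outside $P'_f$, so
the order condition holds. Each raw child yields at most $2D$ cells, since
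they use disjoint sets of faces.

(b) This follows by induction. Side children inherit the property, only the
cell with $S_{f_m}\ne\emptyset$ has a nonempty middle child, and cleaning
divides the faces among cells.

(c) Forming raw children keeps intact points intact, by (S1) and (S3).
Cleaning has recursion depth at most $2D$. Fix a round, a recursion level and
a face $f$. By (b), the $f$-slabs being rounded belong to different
segments, so they lie in disjoint boxes. The center of the smallest dyadic
box containing a set lies in every box containing that set. Hence their
dyadic boxes $Q$ are distinct. A point lies in $(n+1)^D$ dyadic boxes, so
together these slabs lose at most $2D(n+1)^DN/\Gamma=2D\eta N$ points.

Step 2 affects an intact point only if it lies in slabs of both classes.
Such points form a fraction at most $D^2\eta$ of the cell. Discarding small
cells costs at most $6D\eta N$ points. Each of the first $2n+2$ rounds thus
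loses $O(\eta N)$ points, and later rounds lose none.
\end{proof}

\section{Proofs}

\subsection{Sparsity and validity of the objective}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
A point lies in at most $\Delta_0=(n+1)^D\Gamma^{2D}$ canonical sets. By
double counting, at most $\Delta_0/\eta$ canonical sets contain a fraction
$\eta$ or more of a given nonempty set. A live cell containing $x$ is
specified by a slab containing $x$ and then by its other slabs, along a
spanning tree of the overlap graph. So there are $\poly$ such cells. The
same double counting shows that $\poly$ live cells lie inside $S(c)$ and
have at least $\eta|S(c)|$ points. Hence there are $\poly$ moves from $c$.

A feature whose support contains $x$ is specified by $O(1)$ cells containing
$x$, at most one move, and $O(1)$ budgets and integers of size $O(n)$. So
there are $\poly$ such features. All weights are $O(1)$, so each contributes
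$O(L)$ to the degree of $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
For a state $z$ with cell $c$, define
\[
 U_J(z)=\frac{V_J(c)}{|S(c)|}+\sum_{j\in J}\beta_j,\qquad
 U(z)=\min_JU_J(z).
\]
Initially $U=V(c_0)/|S(c_0)|$, and at the end of a path $U$ is at least the
reward. Adding a promise cannot increase $U$. Dropping promise $j$ cannot
either, since its budget covers its price and so
$U_{J\setminus\{j\}}\le U_J$ for all $J$.

Consider a window with header $\zeta$. Fix $J$ attaining $U(\zeta)$, let
$u=u_J$, and let $\bar u(z)$ be the mean of $u$ over the points of $z$. For
states in the window, set
\[
 \phi(z)=\min\{U_J(z),U_{J\cup K}(z)\}-\bar u(z).
\]
Since $V_J\ge V_{J\cup K}$, the definition of the mismatch gives
\begin{equation}\label{eq:sandwich}
 -s_\zeta(c)\le\phi(z)-\sum_{j\in J}\beta_j
 \le s_\zeta(c)+\sum_{j\in K}\beta_j.
\end{equation}
Let $i$ be a step from $z$ that sends each $x\in B_i$ to a state $z_x$. By
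\eqref{eq:super} and the budget constraint, the mean of
$\phi(z_x)-\phi(z)$ over $B_i$ is at most zero. By \eqref{eq:sandwich}, its
absolute value at $x$ is at most $a(x)$. Subtracting its mean, we obtain a
function $\xi_i$ such that $\xi_i(x)\ge\phi(z_x)-\phi(z)$ and
\begin{equation}\label{eq:test}
 \sum_{x\in B_i}\xi_i(x)=0,\qquad|\xi_i(x)|\le w_i(x).
\end{equation}
For the header feature, set $\xi_i(x)=u(x)-\bar u(\zeta)$. For the feature
of a last state $z$, set $\xi_i(x)=\bar u(z)-u(x)$. Both satisfy
\eqref{eq:test}. If a path of $x$ ends the window in $z$, then
\[
 U(z)-U(\zeta)\le\phi(z)-\phi(\zeta)+\bar u(z)-\bar u(\zeta)
 \le\sum_i\xi_i(x),
\]
where $i$ ranges over its features in that window. Summing over windows and
points and taking expectations gives
\[
 r(d)\le V(c_0)+\sum_i\sum_{x\in B_i}\xi_i(x)d_x(i).
\]
Let $\mu_i$ be a median of $d_x(i)$ over the copies defining $E_i$. By
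\eqref{eq:test}, and by expansion applied to the level sets on either side
of $\mu_i$,
\[
 \sum_{x\in B_i}\xi_i(x)d_x(i)\le\sum_{x\in B_i}w_i(x)|d_x(i)-\mu_i|
 \le\frac1L\sum_{xx'\in E_i}|d_x(i)-d_{x'}(i)|.\qedhere
\]
\end{proof}

\subsection{Paths of small weight}

We now construct the paths of Lemma~\ref{lem:complete}. The cells after
round $t_0$ of Appendix~\ref{app:decomp} form a starting partition. Each
point follows its cells through the next $L$ rounds, so time $t$ means round
$t_0+t$. Dead cells drop all promises at price zero and use $K=\emptyset$.
Live cells act as follows.

For a segment with outer box $O$, let $a_j\le n$ be the largest level at
which one dyadic interval contains the $j$th side of $O$. Let $\sigma_j$ be
the least multiple of $g^3$ exceeding $a_j$, or $n$ if that is smaller.
Every header holds the $D$ coordinate promises $(j,\sigma_j)$. If $\sigma_j$
has changed at the end of a window, the old promise is dropped. Its price is
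zero, because the cell lies in one of its parts.

Suppose that at the start of a window the segment is not a leaf segment,
and that its points have been on the current chain for at least $g^2$
rounds. The cell $c$ then adds the layer promise $(c,k)$, where
$m\le2^k<2m$ for the mass $m$ of the segment, and uses it as a layer header.
This promise is dropped $3g$ steps later, which is before time $L$. In all
other cases the cell uses a grid header, in which $K$ consists of the
coordinate promises made fewer than $g^6$ steps ago.

Define the \emph{debt} of a promise at the moment it is dropped. For a layer
promise, it is the price. For a coordinate promise, it is $1$ if the promise
is dropped by a live cell at time $L$, and $0$ otherwise. Budgets are
defined backward in time. The last one is the debt, and each earlier one is
the mean of the children's budgets, always rounded up to a multiple of
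$L^{-2}$. If $\hat\beta$ is the mean, over the current cell, of the eventual
debt, then
\begin{equation}\label{eq:budget}
 \hat\beta\le\beta\le\hat\beta+2/L.
\end{equation}
These are valid paths. They are consistent because all points of a cell
make the same choices.

In the next two lemmas, a window starts at time $t$ in a live cell $c$ with
header $\zeta$. We fix a time $t'\in[t,t+g]$, let $c'$ range over the
descendants of $c$ at time $t'$, and write $S'=S(c')$. In the proofs we fix
a labeling and $J$, and abbreviate $V_{J\cup K}$ to $V$ and $u_J$ to $u$.
The bound obtained for each $c'$ depends on neither choice, so it bounds the
mismatch.

\paragraph{Grid headers.}
Let $O$ be the outer box at time $t$. We give each part $A$ of $S(c)$ under
the grid a \emph{pin} in $O$. If $K$ has a promise in coordinate $j$ and
$a_j<n$, the grid interval of $A$ meets the $j$th side of $O$ without
containing it. We choose one of its endpoints lying in that side. Otherwise,
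we choose the midpoint of the dyadic interval of level $a_j$ containing that
side. This midpoint also lies in the side. A point $x\in A$ is \emph{good}
for the window if it is not lost and the pendant containing it, in its
segment at time $t+g$, contains the pin of $A$. Otherwise it is \emph{bad}.

\begin{lemma}\label{lem:grid}
For a grid header with bad set $Z$, we have
$\sum_{c'}|S'|s_\zeta(c')\le2|Z|$.
\end{lemma}

\begin{proof}
The pendant of a point can only shrink over time, and the pendants of the
segments at time $t'$ are disjoint boxes. So $A^\circ=A\setminus Z$ lies in
a single pendant at time $t'$, the one containing the pin. Let $f$ be its
face. By intactness and Lemma~\ref{lem:decomp}(b), $A^\circ$ lies in the
$f$-slab of a single cell $c'$.

Write $V(X)$ for the value of a box cell on $X$. We claim that
\[
 V\big(c'|(S'\setminus Z)\big)
 =\sum_{A:\ \emptyset\ne A^\circ\subseteq S'}V(A^\circ).
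\]
The left side is at most the right, since items respect the grid and
feasible families are separable. Conversely, take a separable family in each
$A^\circ$. Those in the same pendant together form a separable group, since
we may first cut along the grid. Listing the groups in the order of their
pendants gives a feasible family.

By \eqref{eq:lip}, both $V(A^\circ)$ and $u(A^\circ)$ lie between
$V(A)-|Z\cap A|$ and $V(A)=u(A)$. Likewise, removing $Z$ lowers each of
$V(c')$ and $u(S')$ by at most $|Z\cap S'|$. Hence
\[
 |V(c')-u(S')|\le|Z\cap S'|
 +\sum_{A:\ \emptyset\ne A^\circ\subseteq S'}|Z\cap A|,
\]
and summing over $c'$ proves the lemma.
\end{proof}

\paragraph{Layer headers.}
The \emph{type} of $x$ is the set of faces $f$ with $x\in P_f$ in its
current segment. By (S3), it can only shrink while $x$ stays on a chain. A
point is \emph{good} for the window if it is not lost and, at time $t+3g$,
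is on the same chain with the same type as at time $t$. Otherwise it is
\emph{bad}. By intactness, a good point lies in slabs of the same faces
throughout this period.

\begin{lemma}\label{lem:layer}
Consider a layer header with partition $\cA$, segment mass $m$, and $b$ bad
points. Let $c''$ range over the descendants of $c$ at time $t+3g$. Then
both $\sum_{c'}|S'|s_\zeta(c')$ and $\sum_{c''}|S(c'')|p(c'',\cA)$ are
$O(b+2^{-g}m)$.
\end{lemma}

\begin{proof}
After $k$ steps, the segment has at most $2^k$ descendants on the same
chain, each of mass at most $2^{-k}m$. Group the good points by their
segment at time $t+2g$. Since their types are unchanged, (S1) shows that
these groups form a layering of $c$. The layering of $\cA$ therefore leaves
at most $b$ points uncovered. Let $Z_0$ be the set of bad or uncovered
points, so that $|Z_0|\le2b$. For each face $f$, the sets $A\cap S_f$ for
the layers $A$ occupy disjoint intervals of $f$-values.

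\emph{Prices.} Suppose that each slab of $c''$, after removal of $Z_0$, lies
in a single layer. Since every item lies in a slab, \eqref{eq:lip} gives
$|S(c'')|p(c'',\cA)\le|Z_0\cap S(c'')|$. To handle the other cells, fix for
each $f$ at most $4^g$ numbers separating the intervals above. If the
$f$-slab of $c''$ has good points in two layers, its segment is on the same
chain and its $f$-range contains one of these numbers. By (S2), there are at
most $2D\,4^g$ such segments, each of mass at most $8^{-g}m$. This proves
the bound on prices.

\emph{Mismatches.} Consider the $f$-ranges of the at most $2^g$ descendant
segments on the same chain at time $t'$. Call a layer $A$ \emph{broken} if,
for some $f$, the set $A\cap S_f$ has $f$-values on both sides of an
endpoint of one of these ranges. There are $O(2^g)$ broken layers, with
$O(2^{-g}m)$ points in total. Add these points to $Z_0$ to form $Z$, and
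write $A^\circ=A\setminus Z$.

By (S2) and Lemma~\ref{lem:decomp}(b), each set $A^\circ\cap S_f$ lies in a
single cell $c'$. In particular, $A^\circ$ meets at most $2D$ cells. The
cells $c$ and $c'$ have the same restriction to $S'\setminus Z$. Items
respect the layers, and feasible families in different layers can be
concatenated in the order of the layers. Thus
\begin{equation}\label{eq:layers}
 V\big(c'|(S'\setminus Z)\big)=\sum_AV\big(c|(A^\circ\cap S')\big).
\end{equation}

Fix $A$, and set $z=|Z\cap A|$ and
$\delta_{c'}=V(c|(A^\circ\cap S'))-u(A^\circ\cap S')$. Each item $I$ of the
family defining $u$ on $A$ lies in one slab, so $I\setminus Z$ lies in one
cell $c'$. Keeping the items that meet $A^\circ\cap S'$ and deleting $Z$
from them shows that $\delta_{c'}\ge-z$. On the other hand, feasible
families of the cells $c'$ combine into a feasible family of $c$, so
\[
 \sum_{c'}V\big(c|(A^\circ\cap S')\big)\le V(c|A)=u(A)\le u(A^\circ)+z.
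\]
Thus $\sum_{c'}\delta_{c'}\le z$. At most $2D$ terms are nonzero, so
$|\delta_{c'}|\le2Dz$. With \eqref{eq:lip} and \eqref{eq:layers}, this gives
\[
 |V(c')-u(S')|\le|Z\cap S'|
 +2D\sum_{A:\ A^\circ\cap S'\ne\emptyset}|Z\cap A|.
\]
The sum over $c'$ is at most $(1+4D^2)|Z|$.
\end{proof}

\begin{lemma}\label{lem:count}
A point $x$ that is not lost is bad in $O(n/g^2)$ windows.
\end{lemma}

\begin{proof}
\emph{Layer headers.} These occur only on chains where $x$ spends at least
$g^2$ rounds, and there are $O(n/g^2)$ such chains. On each, the type of $x$
changes at most $2D$ times, and $x$ leaves once. Each of these events
affects at most three windows.

\emph{Grid headers.} Fix $j$, and count the distinct $j$th coordinates of
the pins used for $x$. The point makes at most $n/g^3+1$ promises in this
coordinate. Each supplies at most two endpoints, those of the interval of
$x$ at level $\sigma_j$. Apart from the case $a_j=n$, midpoints are used
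only under promises of age at least $g^6$. There are at most $L/g^6$ such
promises, and under each, $a_j$ takes at most $g^3+1$ values at window
starts. So there are $O(n/g^3)$ pin coordinates in all.

Fix one of them, and suppose that it makes $x$ bad in the window starting at
time $t$. On the branch of $x$ in the guide tree, take the last node whose
$j$th side contains this coordinate. This node is internal. Let $t_1$,
possibly negative, be the time at which $x$ enters its chain. The outer box
at time $t$ contains the pin, so $x$ has not yet left that chain. Since the
header is a grid header, $t<t_1+g^2$. The pendant of $x$ at time $t+g$ lies
strictly below that node, so $t+g\ge t_1$. At most $g+1$ windows satisfy
both conditions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
At time $L$, the points of a guide leaf that are not lost lie in one box
cell with at most $M$ points. Using that cell as a single item, the total
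reward is at least $G_\kappa-\lambda(1+\e)\kappa-O(\e N/n)$. This is the
required bound, since $\lambda\kappa\le N$.

Features of the first two kinds have total weight $O(Nn/g)$. It remains to
sum the terms of \eqref{eq:weight} over points and steps. By
Lemmas~\ref{lem:decomp}(c) and~\ref{lem:count}, there are $O(Nn/g^2)$ pairs
of a point and a window in which it is bad or dead. The segment masses of
the live cells at any time sum to at most $2DN$. So the right sides of
Lemmas~\ref{lem:grid} and~\ref{lem:layer}, summed over all headers, are
$O(Nn/g^2+2^{-g}Nn/g)=O(Nn/g^2)$. Each is counted at $O(g)$ times. Hence the
mismatches, and the values $\hat\beta$ of all layer promises, contribute
$O(Nn/g)$. This also bounds the increments of the latter. By
\eqref{eq:budget}, rounding contributes $O(N)$.

Finally, fix a coordinate and let $x$ be a uniformly random pool point. At
most one of its promises in this coordinate has nonzero debt. The successive
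values $\hat\beta$ of each promise form a martingale ending in its debt. A
promise belongs to $K$ only during its first $g^6$ steps, so the expected
sum of these values while in $K$ is $O(g^6)$. By orthogonality of martingale
increments, the expected sum of squared increments over all these promises
is at most $1$. By the Cauchy--Schwarz inequality, the expected sum of
absolute increments is at most $\sqrt L$.

The total weight is thus $O(N(n/g+g^6+\sqrt n))=O(Nn^{6/7})$.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\kappa<4/\e^2$, then $N$ is within the stated bound. Otherwise, a live
cell of a starting partition has at least $\eta^{t_0}N$ points, so there are
at most $\Delta\eta^{-t_0}=\exp(O(\log^2(n/\e)))$ such cells. By Hoeffding's
inequality, $\poly$ sampled points for each $(c,\lambda)$ make all the
estimates accurate within $\e|S(c)|$, with probability at least $9/10$. The
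term of a sampled point depends on the rewards of
$\Delta^{O(T\log\Delta)}$ points, and the rewards of a point depend on at
most $\Delta M$ labels. These sets do not depend on the labels. As
$T\log^2\Delta=O(\e^{-1}n^{6/7}\log^3(n/\e))$, the label bound follows.

Assume that the estimates are accurate. For the starting partition of
Lemma~\ref{lem:complete}, Lemma~\ref{lem:solver} gives
$\lambda\kappa+\sum_c\widehat F(c,\lambda)\ge G_\kappa-O(\e N)$ for every
$\lambda$ used. Hence $\widehat G\ge G_\kappa-O(\e N)$.

Now take any starting partition. Consider the linear program that chooses a
distribution over feasible families in each live cell, and maximizes the
expected total gain subject to at most $\kappa$ items in expectation. By
duality, its value is $\min_{\lambda\ge0}[\lambda\kappa+\sum_cV(c)]$. There
is only one constraint besides the normalizations, so a basic optimal
solution randomizes in at most one cell. Omitting that cell loses at most
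$\e N$ and leaves a separable family of at most $\kappa$ items. The value is
therefore at most $G_\kappa+\e N$. The minimum is attained at some
$\lambda\le N/\kappa$, since $\lambda=0$ gives at most $N$. Rounding
$\lambda$ up to the grid adds at most $\e N$. By Lemma~\ref{lem:sound},
$\widehat G\le G_\kappa+3\e N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Attach an independent uniform variable $\tau\in[0,1]$ to each example, and
order coordinate $j$ lexicographically by $(x_j,\tau)$. Almost surely there
are no ties. Trees with thresholds in these orders include all ordinary
trees, and each becomes an ordinary tree when $\tau$ is fixed. Since $\tau$
is independent of $(x,y)$, their best expected loss is still $R^*_\kappa$.

On $N$ examples, these predictors give at most $(4D(N+1)|\sH|)^\kappa$ loss
vectors. By symmetrization and Massart's lemma, the stated $N$ ensures
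$|R^*_\kappa(P)-R^*_\kappa|\le\e/2$ with probability at least $9/10$. Apply
Theorem~\ref{thm:main} with $\e$ reduced by a constant factor.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
It suffices to take $D=2$ and $\kappa$ large. Let
$b=\lceil C\log\kappa\rceil$ for a large constant $C$. Let $m$ be the
largest integer with $b^{m-1}\le\kappa$, and let
$k=\lfloor\kappa/b^{m-1}\rfloor$. The marginal is uniform on the points
\[
 \Big(a+\sum_{j=1}^mz_jb^{-j},\ \sum_{j=1}^mz_jb^{j-m-1}\Big),\qquad
 a\in\{0,\dots,k-1\},\quad z\in\{0,\dots,b-1\}^m.
\]
Their number $N'$ lies in $[\kappa b/2,\kappa b]$.

In the first experiment, the points receive independent uniform labels.
There are at most $(16(N'+1))^\kappa$ tree classifiers on these points, and
each has error below $1/3$ with probability at most $e^{-N'/18}$. For large
$C$, we thus have $R^*_\kappa\ge1/3$ with probability at least $0.99$.

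In the second experiment, draw $j\in\{1,\dots,m\}$ uniformly. Group the
points that agree in everything except $z_j$, and give each group an
independent uniform label. The groups lie in distinct cells of a grid with
$kb^{m-1}\le\kappa$ cells, so $R^*_\kappa=0$.

The two experiments can be coupled to give the same answers until two
distinct points of one group have been queried. Among $q$ points, at most
$q-1$ indices occur as the only difference between a pair. Indeed, one pair
for each such index forms a forest, since a cycle cannot change a digit
exactly once. In the first experiment the queries are independent of $j$, so
the coupling fails with probability at most $q/m$. An estimator as in the
statement distinguishes the experiments with advantage at least $0.3$. Hence
$q\ge0.3m=\Omega(\log\kappa/\log\log\kappa)$.
\end{proof}

\end{document}
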